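# Excitatory Spiking Networks for Smooth Function Approximation: Sharp Rates in Size and Timing Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, how well time-to-first-spike networks with only excitatory synapses approximate $s$-smooth functions on $[0,1]^d$. The answer depends on the number of synapses $W$ and on the gain $\Gamma$, the factor by which the readout magnifies errors in the spike times. For every $s>0$, the worst-case error is of order $(W\min\{W,\log(W\Gamma)\})^{-s/d}$, plus a term $\Gamma^{-s/(2-s)}$ that is present exactly when $s<2$. Earlier rates for this model stopped at smoothness two and used a growing gain. For all $s\ge2$, our networks reach the error $(W\log W)^{-s/d}$ with constant gain and constant depth. As applications, we find the exact order of the error under timing jitter, and we show that least squares over excitatory networks attains the minimax regression rate without logarithmic factors.

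## 1 Introduction

This paper settles the approximation rate of excitatory spiking networks on Hölder classes. We show that these networks (i) exploit smoothness of every order, (ii) magnify timing errors by only a constant when the target has two derivatives, and (iii) must magnify them, by an amount that we identify, when the target is rougher.

**Computing with spike times.** In a time-to-first-spike network, each neuron fires once, and the firing time is the value it carries (Maass, 1997). This code is used to train networks for neuromorphic hardware (Mostafa, 2018; Göltz et al., 2021). Three issues shape its theory.

First, the signs of the synapses matter. With inhibitory synapses, spiking networks emulate deep ReLU networks (Stanojevic et al., 2023; Singh et al., 2023), but firing times can jump under small changes of the input or the parameters. With only excitatory synapses, firing times are continuous (Neuman et al., 2024).

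Second, this stability restricts the hidden layers. An excitatory neuron is a concave, non-decreasing, non-expansive function of its input times. It can neither negate nor amplify a signal.

Third, spike times have finite precision. A readout may recover a complicated function from minute differences between spikes, but it then magnifies every timing error. An approximation rate should therefore account for this magnification as well as for the size of the network.

**Approximation by excitatory networks.** Neuman, Dold and Petersen (2024) introduced excitatory networks with an affine encoder and an affine decoder. They bounded the covering numbers of such networks in terms of bounds on the parameters, and showed that they approximate shallow ReLU networks. By reproducing linear finite elements, they obtained the rate $W^{-s/d}$ for $s\in\{1,2\}$. Linear elements do not benefit from further smoothness, and summing one hat function per mesh node makes the gain grow polynomially in $W$.

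For ReLU networks, rates are known for all $s$ (Yarotsky, 2017; Yarotsky and Zhevnerchuk, 2020; Lu et al., 2021). These constructions negate and amplify in every layer. To our knowledge, the optimal rate of excitatory networks for $s>2$ has remained open, and the timing precision they need has not been determined for any $s$.

**Contributions.** We answer both questions with matching upper and lower bounds (Theorem 3.5). For $s\geq2$, constant gain and constant depth give the error $(W\log W)^{-s/d}$, and no network with polynomial gain does better. Exponential gain gives $W^{-2s/d}$, and no network does better. For $s<2$, error $\varepsilon$ requires gain of order $\varepsilon^{-(2-s)/s}$, whatever the size.

Our main device is to carry an oscillating signal as a perturbation of a convex *buffer*. Hundrieser, Kong and Schmidt-Hieber (2026) cache sawtooth functions in this way to approximate monomials by maxout networks with non-negative weights. We show that one buffer of bounded slope can be shared by all local approximations of an arbitrary smooth function. A single neuron then selects the right approximation, and the decoder subtracts the buffer once. The lower bounds rest on an entropy estimate that needs no bounds on weights, delays or depth.

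**Paper organization.** Section 2 defines the model. Section 3 states the approximation results. Section 4 applies them to timing jitter and regression, and Section 5 discusses limitations. The supplementary material contains the remaining proofs.

## 2 Excitatory Spiking Networks

Let $\Omega=[0,1]^d$ and $a_+=\max(a,0)$. For functions, $\|\cdot\|_\infty$ is the supremum norm on $\Omega$. Unless stated otherwise, constants and the symbols $\lesssim,\asymp,O(\cdot)$ depend only on $s$ and $d$.

**Architecture.** We use the model of Neuman et al. (2024). A *network* is a finite directed acyclic graph without isolated vertices. Its vertices are neurons and its edges are synapses. Sources are input neurons and sinks are output neurons.

On input $x\in\Omega$, an input neuron $u$ fires at time $t_u(x)=a_u^\top x+b_u$, where $\|a_u\|_1\le1$. Each synapse $u\to v$ has a weight $w_{uv}>0$ and a delay $\Delta_{uv}\ge0$. A non-input neuron $v$ fires at the unique time $t_v$ with
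$$\sum_{u\to v}w_{uv}\,(t_v-t_u-\Delta_{uv})_+=1.\tag{1}$$
The network computes
$$g(x)=c_0+\sum_{v\text{ output}}c_v\,t_v(x).$$
Its *size* is the number of synapses, its *depth* is the number of synapses on a longest path, and its *gain* is $\sum_v|c_v|$. We write $\mathrm{SNN}(W,\Gamma)$ for the functions computed with size at most $W$ and gain at most $\Gamma$. Such a network has $O(W)$ parameters, including those of the encoder and decoder.

The condition $\|a_u\|_1\le1$ says that each input spike ranges over a window of length at most one. It only fixes the unit of time: multiplying all times by $\lambda$ and dividing the $w_{uv}$ and $c_v$ by $\lambda$ leaves $g$ unchanged.

Under *jitter* $\delta$, each neuron may fire up to $\delta$ before or after the time prescribed by the input or by the spikes it actually receives.

**Proposition 2.1.** *Consider a network of depth $L$ and gain $\Gamma$.*

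1. *The solution of (1) is*
$$t_v=\min_{I}\ \frac{1+\sum_{u\in I}w_{uv}(t_u+\Delta_{uv})}{\sum_{u\in I}w_{uv}},\tag{2}$$
*where $I$ ranges over the non-empty sets of predecessors of $v$.*
2. *Each $x\mapsto t_v(x)$ is concave and $1$-Lipschitz for the $\ell_\infty$ norm.*
3. *Jitter $\delta$ changes the output by at most $(L+1)\Gamma\delta$. It can always change the output by $+\Gamma\delta$ and by $-\Gamma\delta$.*

*Proof.* The left side of (1) is the maximum of $\sum_{u\in I}w_{uv}(t_v-t_u-\Delta_{uv})$ over all sets $I$. It reaches one when the first of these sums does, which gives (2). By (2), a neuron is a concave, non-decreasing function of its input times that is $1$-Lipschitz for the $\ell_\infty$ norm. Induction along the graph gives part 2 and the upper bound in part 3. For the last claim, shift each output spike by $\pm\delta\operatorname{sign}(c_v)$. ∎

**Remark 2.2 (Comparison with ReLU networks).** Every ReLU network is a difference of two maxout networks with non-negative hidden weights (Zhang et al., 2018; Hertrich and Loho, 2024; Zimmermann and Loho, 2026). By Lemmas A.1 and A.2, excitatory networks therefore emulate deep ReLU networks. The gain of this emulation is governed by the path norm of the ReLU network. For $s<d/2$, ReLU networks of fixed depth need growing norms to approximate $s$-smooth functions (Jiao et al., 2023). Our bounded-gain construction proceeds differently. It uses the fact that a minimum of arbitrarily many spike times costs no gain.

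## 3 Approximation of Smooth Functions

Write $s=r+\beta$ with an integer $r\ge0$ and $\beta\in(0,1]$. The Hölder ball $\mathcal H^s$ consists of the functions on $\Omega$ whose partial derivatives of order at most $r$ are bounded by one, and whose partial derivatives of order $r$ are $\beta$-Hölder with constant one for the $\ell_\infty$ norm. We study
$$\mathcal E_s(W,\Gamma)=\sup_{f\in\mathcal H^s}\ \inf_{g\in\mathrm{SNN}(W,\Gamma)}\|f-g\|_\infty .$$
The rates involve
$$\Lambda=\min\{W,\log(W\Gamma)\},\qquad \rho_s(\Gamma)=\begin{cases}\Gamma^{-s/(2-s)},&s<2,\\0,&s\ge2.\end{cases}$$
The proofs for this section are in Appendix A.

**Limits of excitatory networks.** We begin with the capacity of the class.

**Proposition 3.1.** *For $W\ge2$, $\Gamma\ge1$ and $\varepsilon\in(0,1]$, the class $\{g\in\mathrm{SNN}(W,\Gamma):\|g\|_\infty\le2\}$ has an $\varepsilon$-net in the supremum norm whose cardinality has logarithm $O(W\log(W\Gamma/\varepsilon))$.*

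**Theorem 3.2.** *For $s>0$, $W\ge2$ and $\Gamma\ge1$,*
$$\mathcal E_s(W,\Gamma)\gtrsim(W\Lambda)^{-s/d}+\rho_s(\Gamma).$$
*Moreover, some $f\in\mathcal H^s$ has $L^1(\Omega)$ distance $\gtrsim\rho_s(\Gamma)$ from every network of gain at most $\Gamma$, regardless of size.*

High smoothness also requires some depth.

**Proposition 3.3.** *A network of size $W$ and depth $L$ has uniform error at least $\frac1{16}(2W+1)^{-2L}$ for $x\mapsto x_1^2/2$. For $s\geq 2$, the rate $W^{-s/d}$ on $\mathcal H^s$ therefore requires depth at least $s/(2d)$.*

**Expressivity of excitatory networks.** The next result is our main construction.

**Theorem 3.4 (Approximation with bounded gain).** *Let $s\ge2$. For every $W\ge2$ and $f\in\mathcal H^s$, there is a network $g$ of size at most $W$, gain $O(1)$ and depth $O(1)$ such that*
$$\|f-g\|_\infty\lesssim(W\log W)^{-s/d}.$$

Together with a second construction for large gains, it shows that Theorem 3.2 is sharp throughout.

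**Theorem 3.5 (Sharp rate in size and gain).** *For every $s>0$ there is a constant $\Gamma_0\ge1$ such that, for all $W\ge2$ and $\Gamma\ge\Gamma_0$,*
$$\mathcal E_s(W,\Gamma)\asymp\big(W\min\{W,\log(W\Gamma)\}\big)^{-s/d}+\rho_s(\Gamma).$$
*Networks of size at most $W$, gain at most $\Gamma$ and depth $O(1)$ achieve the error $O\big((W\log W)^{-s/d}+\rho_s(\Gamma)\big)$.*

Thus, as long as the gain is polynomial in $W$, depth beyond a constant improves the worst-case error by at most a constant factor.

**Remark 3.6 (Interpretation of Theorem 3.5).** Hiding an oscillation of amplitude $A$ and period $1/n$ in a convex function takes slope of order $An^2$. On a cube of side $1/n$, a function in $\mathcal H^s$ deviates from an affine function by $O(n^{-\min(s,2)})$. These deviations fit inside a buffer of bounded slope precisely when $s\ge2$. The factor $\Lambda$ is the number of bits that a synapse can contribute: about $\log W$ through the choice of its endpoints and about $\log\Gamma$ through its parameters, up to a limit of order $W$.

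## 4 Applications: Timing Jitter and Regression

**Timing jitter.** The *$\delta$-error* of a network for $f$ is the largest distance between its output and $f(x)$, over all $x\in\Omega$ and all perturbations allowed by jitter $\delta$. Let $\mathcal J_s(W,\delta)$ be the supremum over $f\in\mathcal H^s$ of the infimum of the $\delta$-error over all networks of size at most $W$. The gain is unrestricted in this definition.

**Theorem 4.1.** *For $s>0$, $W\ge2$ and $\delta\in(0,1]$,*
$$\mathcal J_s(W,\delta)\asymp\big(W\min\{W,\log(W/\delta)\}\big)^{-s/d}+\delta^{\min\{1,s/2\}}.$$

**Remark 4.2 (The benefit of inhibition).** For Lipschitz functions, the error floor in Theorem 4.1 is $\sqrt\delta$. Inhibition lowers it to $O(\delta)$. Allow negative weights, and let a neuron fire when its potential first reaches one. A neuron that receives a spike at time $t_0$ with weight $2w$, and one at time $t\in(t_0,t_0+\frac1{2w})$ with weight $-w$, fires at $1/w+2t_0-t$. It therefore negates $t$.

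The neurons in the proof of Lemma A.1 produce $-\|x-z\|_1/d$, up to a constant and to any accuracy. Negate these times for all $z$ in a fine grid, delay them, and take their minimum. With gain $d$ we obtain $\min_z(f(z)+\|x-z\|_1)$, which tends uniformly to $f\in\mathcal H^1$ as the grid is refined. The depth is bounded and each neuron is $3$-Lipschitz on the relevant range, so jitter contributes $O(\delta)$.

**Nonparametric regression.** We observe $Y_i=f(X_i)+\epsilon_i$ for $i=1,\dots,N$, with $N\ge2$. The $X_i$ are independent copies of an $\Omega$-valued variable $X$, and the $\epsilon_i$ are independent standard normal variables, independent of the design. Set
$$W=1+\big\lceil N^{d/(2s+d)}/\log N\big\rceil,\qquad\Gamma=\Gamma_0N^{(2-s)_+/(2s+d)}.$$
Let $\hat f$ be an estimator that minimizes the mean squared residual, up to $1/N$, over $\{g\in\mathrm{SNN}(W,\Gamma):\|g\|_\infty\le2\}$.

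**Theorem 4.3.** *For every $s>0$,*
$$\sup_{f\in\mathcal H^s}\mathbb E\big(\hat f(X)-f(X)\big)^2\lesssim N^{-2s/(2s+d)}.$$
*If $s<2$ and $X$ is uniform, then any estimator that attains this rate with networks of gain at most $\Gamma_N\geq1$ has $\Gamma_N\gtrsim N^{(2-s)/(2s+d)}$.*

This is the minimax rate (Stone, 1982). For $s\ge2$, it is attained with a gain that does not depend on $N$.

## 5 Discussion and Limitations

Two derivatives mark a threshold for computation without inhibition. At or above it, timing precision of the order of the desired error suffices. Below it, error $\varepsilon$ requires precision of order $\varepsilon^{2/s}$.

Our results concern the linear response (1) and worst-case jitter. Leaky neurons and independent random jitter are not covered. The constructions use large synaptic weights, of order $1/\varepsilon$ for error $\varepsilon$ in Theorem 3.4, and we do not determine the rates under a fixed bound on the weights. The constants depend on the dimension, and Theorem 4.3 does not supply an efficient training algorithm.

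## Supplementary Material

Appendix A.1 develops the tools for the constructions. Appendix A.2 proves the lower bounds, Appendices A.3 and A.4 prove the upper bounds, and Appendix A.5 treats the applications.

## A Omitted Proofs

### A.1 Technical lemmas

A *circuit* on $\mathbb R^k$ is a finite sequence of functions, called nodes. Each node $u$ has a *mass* $\mu(u)$ and is of one of three types, where the $u_i$ are earlier nodes:

| Type | Node | Mass |
|---|---|---|
| affine | $a^\top y+b$ | $\lVert a\rVert_1$ |
| sum | $b+\sum_i\lambda_iu_i$ with all $\lambda_i\ge0$ | $\sum_i\lambda_i\mu(u_i)$ |
| maximum | $\max_iu_i$ | $\max_i\mu(u_i)$ |

The size of a circuit is the number of nodes plus the total number of their arguments. Its depth is the length of a longest chain of nodes.

A circuit *caches* $F=(F_1,\dots,F_p)$ *with mass $M$* if it has nodes $B,B+F_1,\dots,B+F_p$, all of mass at most $M$. We call $B$ the buffer. For $p=1$, this says that $F$ is a difference of two nodes.

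**Lemma A.1.** *If a circuit on $\mathbb R^d$ of size $S$ and depth $L$ caches a scalar function $F$ with mass $M$, then $F$ is a uniform limit on $\Omega$ of networks of size $O(S)$, depth $O(L)$ and gain at most $2M$.*

*Proof.* We use two known regimes of a spiking neuron (Maass, 1997; Neuman et al., 2024). Let $t_1,\dots,t_k$ be bounded functions on $\Omega$.

- *Averaging.* Let $p_i>0$ sum to one. A neuron with weights $\eta p_i$ and zero delays fires at $1/\eta+\sum_ip_it_i$, provided $\eta$ is so small that this time exceeds every $t_i$ on $\Omega$.
- *Minimum.* A neuron with all weights equal to $w$ fires within $1/w$ of $\min_i(t_i+\Delta_i)$.

Suppose first that minimum neurons are exact. Add a clock, that is, an input neuron with $a=0$. For each node $u$ we construct a neuron with $u=-\mu(u)t_u+\text{const}$.

A node of mass zero is constant, and we assign it the clock. An affine node of positive mass is an input neuron. For a sum node, average the $t_{u_i}$ with weights $\lambda_i\mu(u_i)/\mu(u)$, omitting zero weights.

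For a maximum node, average each $t_{u_i}$ with the clock, giving $t_{u_i}$ the weight $\mu(u_i)/\mu(u)$. This yields the times $-u_i/\mu(u)+\text{const}_i$. Equalize the constants by non-negative delays and take the minimum.

If $F=u-v$, append one output neuron to each of the neurons of $u$ and $v$. Decoder coefficients $-\mu(u)$ and $\mu(v)$, with a suitable $c_0$, recover $F$. All other sinks get coefficient zero, and isolated neurons are deleted.

Finally, use actual minimum neurons with weight $w$. All neurons are $1$-Lipschitz, so the output changes by $O(ML/w)$. Let $w\to\infty$. ∎

The next lemma collects the rules for caching. Part 1 is the usual splitting of a ReLU network mentioned in Remark 2.2. Part 3 tracks the mass when subtraction is replaced by a common offset, a device used for monotone programs by Balaji et al. (2019) and for convex networks by Hundrieser et al. (2026).

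**Lemma A.2.**

1. *Suppose that a circuit caches each of the scalar functions $F_1,\dots,F_k$, with masses $M_1,\dots,M_k$. For real $b,\lambda_i$, it can be extended to cache $b+\sum_i\lambda_iF_i$ with mass $\sum_i|\lambda_i|M_i$, at additional size $O(k)$. It can be extended to cache $(F_1)_+$ with mass $M_1$, at additional size $O(1)$. Each extension adds depth at most one.*
2. *If a circuit caches $F$ with mass $M$ and $G$ with mass $M'$, it can be extended to cache $(F,G)$ with mass $M+M'$. The additional size is linear in the number of components, and the additional depth is at most one.*
3. *Suppose that a circuit caches each of the scalar functions $F_1,\dots,F_k$ with mass $M$. Suppose that a circuit on $\mathbb R^k$ of size $S$ and depth $L$ caches a map $G$ with mass $M'$. Then the first circuit can be extended to cache $G\circ F$ with mass $2kMM'$, at additional size $O(k^2+S)$ and additional depth $O(L)$.*

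*Proof.* In parts 1 and 3, write $F_i=u_i-v_i$ as a difference of nodes.

For part 1, collect the positive and the negative terms of the linear combination in two sum nodes. Also note that $(F_1)_+=\max(u_1,v_1)-v_1$.

For part 2, add the buffer of $G$ to the nodes for $F$, and conversely.

For part 3, put $Z=\sum_i(u_i+v_i)$. Then $Z$ and all $Z\pm F_i$ are sum nodes of mass at most $2kM$. For each node $h$ of the second circuit, we construct a node
$$\hat h=\mu(h)Z+h\circ F\qquad\text{of mass at most }2kM\mu(h).$$
For the three types of node, take respectively
$$b+\sum_i|a_i|\big(Z+\operatorname{sign}(a_i)F_i\big),\qquad b+\sum_i\lambda_i\hat h_i,\qquad\max_i\big(\hat h_i+(\mu(h)-\mu(h_i))Z\big).$$
The identity and the mass bound follow by induction. For each node $h$ in the cache of $G$, finally form $\hat h+(M'-\mu(h))Z=M'Z+h\circ F$. These nodes cache $G\circ F$. ∎

In part 3, the mass does not depend on the number of components of $G$.

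For an integer $m\ge2$, define
$$\psi_m(x)=mx+2m\sum_{j=1}^{m-1}(-1)^j\Big(x-\frac jm\Big)_+,\qquad I_m(x)=\frac xm+\frac2m\sum_{j=1}^{m-1}\Big(x-\frac jm\Big)_+.$$
On $[0,1]$, the function $\psi_m$ is the sawtooth $\operatorname{dist}(mx,2\mathbb Z)$, and $I_m$ is the piecewise linear interpolant of $x^2$ at the points $j/m$. Separating even and odd $j$ caches $\psi_m$ with mass $2m^2$. The function $I_m$ is a node of mass at most $2$. Both circuits have size $O(m)$ and depth $O(1)$.

The next proof uses the sawtooth expansion of the square (Yarotsky, 2017; Lu et al., 2021). Hundrieser et al. (2026) obtain the same accuracy for the square with non-negative weights. We also need to control the mass.

**Lemma A.3.** *Fix a polynomial $\Pi$, a bounded box and $\kappa>0$. For each $m\ge2$, there is a function within $O(m^{-\kappa})$ of $\Pi$ on the box that is cached with size $O(m)$, depth $O(1)$ and mass $O(1)$. The constants depend only on $\Pi$, the box and $\kappa$.*

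*Proof.* On $[0,1]$ we have $I_m(x)-x^2=m^{-2}\psi_m(x)(1-\psi_m(x))$. With $q(x)=x-x^2$ and $e(x)=x-I_m(x)$, this reads $q=e+m^{-2}q\circ\psi_m$. Iterating $L=\lceil\kappa/2\rceil$ times gives
$$\Big|x^2-x+\sum_{\ell=0}^{L-1}m^{-2\ell}e\big(\psi_m^{\circ\ell}(x)\big)\Big|\le m^{-2L}.$$
By Lemma A.2, the term with index $\ell$ is cached with mass $m^{-2\ell}\cdot2(4m^2)^\ell=2\cdot4^\ell$. This proves the claim for the square on $[0,1]$, and by an affine substitution on any fixed interval.

Since $4ab=(a+b)^2-(a-b)^2$, the polynomial $\Pi$ is computed by a fixed number of affine operations and squarings. Replace each squaring by its approximation on an interval that contains all exact intermediate values with a margin of one. For large $m$, induction shows that every intermediate error is $O(m^{-\kappa})$ and below that margin. Lemma A.2 bounds the size, depth and mass. For the finitely many remaining $m$, use the zero function. ∎

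For $s\ge2$ and $f\in\mathcal H^s$, we will repeatedly use
$$|\partial_if(x)-\partial_if(x')|\le\|x-x'\|_1.\tag{3}$$

**Lemma A.4.** *Let $s\ge2$, $g_1,\dots,g_P\in\mathcal H^s$ and $m\ge1$. There is a map $(\tilde g_1,\dots,\tilde g_P)$ with $\|\tilde g_p-g_p\|_\infty\le d^2/m^2$ that is cached with size $O(Pm^d)$, depth $O(1)$ and mass $d+d^2$.*

*Proof.* Let $q(y)=\frac d2\|y\|_2^2$. By (3), the functions $q$ and $g_p+q$ are convex on $\Omega$, and their gradients are $2d$-Lipschitz for the Euclidean norm. For such a function $\phi$, let $A\phi$ be the maximum of its tangent planes at the points of $\{0,1/m,\dots,1\}^d$. Then $0\le\phi-A\phi\le d^2/m^2$ on $\Omega$, and $A\phi$ is a node of mass at most $d+d^2$. Take $\tilde g_p=A(g_p+q)-Aq$, with buffer $Aq$. ∎

### A.2 Proofs for the limits of excitatory networks

*Proof of Proposition 3.1.* Choose a grid $\mathcal X\subset\Omega$ of $O((\Gamma/\varepsilon)^d)$ points such that every point of $\Omega$ is within $\ell_\infty$ distance $\varepsilon/(4\Gamma)$ of it. Put $\eta=\varepsilon/(8\Gamma(W+1))$.

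Centre the firing times as $\tau_v(x)=t_v(x)-t_v(0)\in[-1,1]$. They satisfy (1) with the delays replaced by the real numbers $e_{uv}=\Delta_{uv}+t_u(0)-t_v(0)$. Run this centred network, rounding each firing time down to $\eta\mathbb Z$ before passing it on. Call the results $\hat\tau_v(x)$. Neurons are $1$-Lipschitz, so
$$|\hat\tau_v-\tau_v|\le(W+1)\eta .$$
In particular, $\hat\tau_v$ takes values in $\mathcal Z=\eta\mathbb Z\cap[-2,2]$.

We count the possible tables $(\hat\tau_v(x))_{x\in\mathcal X}$. There are $e^{O(W\log W)}$ graphs. Fix one, and put $H=|\mathcal X||\mathcal Z|$. Recall that $H$ weak linear inequalities in $D$ variables have at most $(H+1)^D$ patterns of truth values. An input neuron therefore has at most $(H+1)^d$ tables.

Now let $v$ have $k\geq 1$ predecessors, and fix their tables. For $z\in\mathcal Z$,
$$\hat\tau_v(x)\ge z\iff\sum_{u\to v}w_{uv}\big(z-\hat\tau_u(x)-e_{uv}\big)_+\le1.$$
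Each $e_{uv}$ has $O(1/\eta)$ possible positions relative to the set $\eta\mathbb Z\cap[-4,4]$. Once these positions are fixed, we know which terms are positive. The $H$ conditions are then linear inequalities in the $2k$ variables $w_{uv}$ and $w_{uv}e_{uv}$. Hence $v$ has at most $(C/\eta)^k(H+1)^{2k}$ tables. Multiplying over the neurons gives $\exp(O(W\log(W\Gamma/\varepsilon)))$ possibilities.

Also record $g(0)$ rounded down to a multiple of $\varepsilon/8$, and each $c_v$ rounded down to a multiple of $\varepsilon/(8W)$. The number of records still obeys the same bound. Since $g=g(0)+\sum_vc_v\tau_v$, two networks with the same record differ on $\mathcal X$ by at most
$$\varepsilon/8+\varepsilon/8+2\Gamma(W+1)\eta=\varepsilon/2.$$
Both are $\Gamma$-Lipschitz, so they differ on $\Omega$ by at most $\varepsilon$. One network for each record forms the net. ∎

The following bound uses the method of Goldberg and Jerrum (1995).

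**Lemma A.5.** *If networks of size at most $W$, with arbitrary gain, realize all $2^m$ patterns of strict signs on $m$ points, then $m\lesssim W^2$.*

*Proof.* We use Warren's bound in the following form (Warren, 1968; Goldberg and Jerrum, 1995): $H$ polynomials of degree at most $D$ in $p$ real variables take at most $(8eD(H+p))^p$ sign vectors in $\{-,0,+\}^H$.

Fix the graph. It has $p=O(W)$ parameters. There are at most $2^W$ ways to choose a non-empty set $I_v$ of predecessors for every non-input neuron. For such a choice $I$, define $t_v^I$ recursively by the quotient in (2) with the set $I_v$. At a fixed input, the $t_v^I$ are rational functions of the parameters. They have the positive common denominator $\prod_v\sum_{u\in I_v}w_{uv}$, and their numerators have degree $O(W)$.

By (2), $t_v\le t_v^I$ for every $I$, and some $I$ gives equality for all $v$ at once. The signs of all $t_v^I-t_v^{I'}$ and all $c_0+\sum_vc_vt_v^I$ therefore determine the sign of the output. Over $m$ inputs, these are the signs of $me^{O(W)}$ polynomials of degree $O(W)$. Summing Warren's bound over the graphs gives $m\lesssim W(W+\log m)$, and hence $m\lesssim W^2$. ∎

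*Proof of Theorem 3.2.* Fix a smooth function $\phi$ supported in $(0,1)^d$ that equals one at the centre. Divide $\Omega$ into $n^d$ cubes $Q$ of side $1/n$, with lower corners $x_Q$. For a small constant $c\in(0,1)$, the functions
$$f_\omega(x)=cn^{-s}\sum_Q\omega_Q\,\phi(n(x-x_Q)),\qquad\omega_Q\in\{-1,1\},$$
belong to $\mathcal H^s$.

Suppose that $\mathcal E_s(W,\Gamma)<cn^{-s}/2$, and approximate each $f_\omega$ to better than $cn^{-s}/2$. The resulting networks realize all sign patterns on the centres of the cubes, so $n^d\lesssim W^2$ by Lemma A.5. They are also bounded by two and pairwise more than $cn^{-s}$ apart. Proposition 3.1 gives
$$n^d\lesssim W\log(2W\Gamma n^s/c)\lesssim W\log(W\Gamma),$$
where the last step uses $n^d\lesssim W^2$. Thus $n^d\le CW\Lambda$. The least $n$ that violates this inequality shows that $\mathcal E_s(W,\Gamma)\gtrsim(W\Lambda)^{-s/d}$.

Now let $s<2$. For an integer $m\ge1$, put $\Phi(y)=(1-\cos2\pi my)/(2\pi m)^2$. Both $\Phi$ and $\Phi'$ vanish at $0$ and $1$. If $t$ is concave and $1$-Lipschitz on $[0,1]$, then $t'$ has total variation at most two. Integrating by parts twice gives
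$$\Big|\int_0^1t(y)\cos(2\pi my)\,dy\Big|=\Big|\int_0^1\Phi\,dt'\Big|\le m^{-2}.$$
By Proposition 2.1, every network of gain at most $\Gamma$ therefore satisfies $|\int_\Omega g(x)\cos(2\pi mx_1)\,dx|\le\Gamma m^{-2}$.

For a small constant $c'\in(0,1)$, the function $f(x)=c'm^{-s}\cos(2\pi mx_1)$ belongs to $\mathcal H^s$. Testing $f-g$ against the cosine gives
$$\|f-g\|_{L^1}\ge\tfrac{c'}2m^{-s}-\Gamma m^{-2}.$$
Choose the least $m$ with $m^{2-s}\ge4\Gamma/c'$. The right side is then at least $c'm^{-s}/4\gtrsim\rho_s(\Gamma)$. ∎

*Proof of Proposition 3.3.* Restrict the network to a unit segment in the direction of $x_1$. Consider a subinterval on which all neurons of depth less than $\ell$ are affine. For a synapse $u\to v$ with $v$ of depth $\ell$, the function $t_v-t_u-\Delta_{uv}$ is concave there, so the set where it is positive is an interval. The endpoints of these intervals cut the subinterval into at most $2W+1$ parts. On each part, all neurons of depth $\ell$ are affine by (1).

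By induction, $g$ is affine on an interval of length $l\ge(2W+1)^{-L}$. The second difference of $x_1^2/2-g$ at the endpoints and midpoint of that interval is $l^2/4$. The error is therefore at least $l^2/16$. ∎

### A.3 Proof for approximation with bounded gain

The logarithmic saving below comes from reusing a small dictionary of local shapes, as in Yarotsky's (2017) adaptive ReLU networks for univariate Lipschitz functions.

*Proof of Theorem 3.4.* Fix $n\ge2$. We cache a function within $O(n^{-s}(\log n)^{-s/d})$ of $f$, with size $O(n^d)$, depth $O(1)$ and mass $O(1)$. Lemma A.1 with $n\asymp W^{1/d}$ then proves the theorem. For $W$ below a constant, the zero function suffices.

*Step 1: Local expansions.* Divide $\Omega$ into $n^d$ closed cubes of side $1/n$, and let $\Psi(x)=(\psi_n(x_1),\dots,\psi_n(x_d))$. The restriction of $\Psi$ to a cube $Q$ is an affine bijection onto $\Omega$. Let $\xi_Q:\Omega\to Q$ be its inverse, and let $\ell_Q$ be the tangent plane of $f$ at $\xi_Q(0)$. Taylor expansion at $y=0$ gives
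$$(f-\ell_Q)(\xi_Q(y))=\sum_{2\le|\alpha|\le r}c_{Q,\alpha}y^\alpha+d^rn^{-s}g_Q(y),\qquad|c_{Q,\alpha}|\le n^{-2},\quad g_Q\in\mathcal H^s.\tag{4}$$
Indeed, the derivatives of the remainder up to order $r$ vanish at zero, and those of order $r$ are $\beta$-Hölder with constant $n^{-s}$.

*Step 2: One buffer for all cubes.* For every $\eta>0$, the ball $\mathcal H^s$ contains an $\eta$-net $g_1,\dots,g_P$ for the supremum norm with $\log P\le C\eta^{-d/s}$ (Kolmogorov and Tikhomirov, 1959). Take $\eta=(2C/\log n)^{s/d}$, so that $P\le\sqrt n$. For each $Q$, choose $p(Q)$ with $\|g_Q-g_{p(Q)}\|_\infty\le\eta$.

Lemma A.4 with $m=\lceil\eta^{-1/2}\rceil$ gives approximations $\tilde g_p$ with error $O(\eta)$ and total size $O(\sqrt n(\log n)^{s/2})=O(n)$. Lemma A.3 gives approximations $\pi_\alpha$ of the monomials in (4) with error $O(n^{-s})$ and size $O(n)$.

Let $G$ be the map whose components are all $\tilde g_p$ and all $\pm\pi_\alpha$. There are $O(1)$ monomials, so by parts 1 and 2 of Lemma A.2, $G$ is cached with mass $O(1)$. By part 3, $G\circ\Psi$ is cached with size $O(n)$, depth $O(1)$ and mass $O(n^2)$. Let $B$ be its buffer.

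Define
$$R_Q=\sum_{2\le|\alpha|\le r}c_{Q,\alpha}\pi_\alpha+d^rn^{-s}\tilde g_{p(Q)}.$$
Since $n^{-2}\lesssim\eta$, equation (4) gives
$$\|R_Q-(f-\ell_Q)\circ\xi_Q\|_\infty\le\varepsilon,\qquad\text{with }\varepsilon=O(n^{-s}\eta)\text{ independent of }Q.\tag{5}$$
Because $s\ge2$, we can write $R_Q=\sum_j\lambda_jG_j$ with $O(1)$ terms, $\lambda_j\ge0$ and $\sum_j\lambda_j\le C_1n^{-2}$. Put $B_0=C_1n^{-2}B$. Then
$$B_0+R_Q\circ\Psi=\sum_j\lambda_j(B+G_j\circ\Psi)+\Big(C_1n^{-2}-\sum_j\lambda_j\Big)B$$
is a sum node with $O(1)$ arguments and mass $O(1)$. The function $B_0$ is the same for all cubes and also has mass $O(1)$.

*Step 3: The error outside a cube.* For $Q=\prod_i[a_i,b_i]$, define
$$T_Q(x)=\sum_i\big((a_i+b_i)x_i-a_ib_i\big),\qquad T(x)=\sum_iI_n(x_i).$$
Fix $x\in\Omega$. If $x_i\in[a_i,b_i]$, the $i$-th terms of $T$ and $T_Q$ agree. If $x_i$ is at distance $e_i>0$ from this interval, then $I_n(x_i)\ge x_i^2$ shows that their difference is at least $(x_i-a_i)(x_i-b_i)=e_i(e_i+1/n)$. Writing $e$ for the $\ell_\infty$ distance from $x$ to $Q$, we obtain
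$$T(x)-T_Q(x)\ge e(e+1/n),\qquad\text{and}\qquad T=T_Q\text{ on }Q.\tag{6}$$

Let $x'=\xi_Q(\Psi(x))\in Q$. The map $x\mapsto x'$ is $1$-Lipschitz for the $\ell_\infty$ norm and fixes $Q$ pointwise, so $\|x-x'\|_\infty\le2e$. The segment from $x$ to $x'$ stays within $\ell_\infty$ distance $e+1/n$ of $\xi_Q(0)$. By (3), $\|\nabla(f-\ell_Q)\|_1\le d^2(e+1/n)$ on this segment. Hence
$$|(f-\ell_Q)(x')-(f-\ell_Q)(x)|\le2d^2e(e+1/n).$$
Put $K=2d^2$ and $h_Q=\ell_Q+R_Q\circ\Psi$. Combining the last display with (5) and (6) gives
$$|h_Q-f|\le\varepsilon+K(T-T_Q)\qquad\text{on all of }\Omega.\tag{7}$$

*Step 4: Selection by one maximum.* Consider the nodes
$$U=\max_Q\big(\ell_Q+KT_Q+(B_0+R_Q\circ\Psi)\big),\qquad V=KT+B_0.$$
The affine nodes $\ell_Q$ and $T_Q$ have mass at most $d$ and $2d$. Thus $U$ and $V$ have mass $O(1)$, and the whole circuit has size $O(n^d)$ and depth $O(1)$. Their difference is
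$$U-V=\max_Q\big(h_Q-K(T-T_Q)\big).$$
By (7), every term of this maximum is at most $f+\varepsilon$. At a point $x$, the term of a cube containing $x$ is at least $f(x)-\varepsilon$. Therefore $\|U-V-f\|_\infty\le\varepsilon$. ∎

### A.4 Proof of the sharp rate

For large gains we combine bit extraction (Bartlett et al., 1998) with a discrete code for Taylor coefficients, in the manner of Yarotsky and Zhevnerchuk (2020). Errors near cube boundaries are removed by a median, following Lu et al. (2021).

**Lemma A.6.** *Let $s\ge2$, and let $k\ge1$ and $0\le J\le k$ be integers. Every $f\in\mathcal H^s$ is within $O(2^{-(k+J)s})$ of a network of size $O(2^{kd})$ and gain $\exp(O(k+2^{Jd}))$.*

*Proof. Step 1: An integer code.* Let $\Pi(c,y)=\sum_{|\alpha|\le r}c_\alpha y^\alpha$, and let $A$ be the number of terms in this sum. For a dyadic cube $R$ of side $2^{-j}$ and lower corner $x_R$, put $y_R(x)=2^j(x-x_R)$. We construct integer vectors $c_R$ with $\|c_R\|_\infty=O(1)$ such that, for every chain $\Omega=R_0\supset\dots\supset R_j$ of dyadic cubes of successive levels,
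$$\Big|f-\sum_{i=0}^j2^{-is}\Pi(c_{R_i},y_{R_i})\Big|\le(d^r+A)2^{-js}\quad\text{on }R_j.\tag{8}$$

Let $\hat P$ be the sum up to level $j-1$, with $\hat P=0$ when $j=0$. The Taylor polynomial $P$ of degree $r$ at $x_{R_j}$ is within $d^r2^{-js}$ of $f$ on $R_j$. By induction, $2^{js}(P-\hat P)$ is bounded on $R_j$ by a constant independent of $j$. By equivalence of norms, so are its coefficients as a polynomial in $y_{R_j}$. Rounding them to integers defines $c_{R_j}$ and adds error at most $A2^{-js}$. This proves (8).

*Step 2: Reading the code.* Let $\sigma=2^{-(k+J)s}/(6d)$. Call a point *good* if all its coordinates are at distance at least $\sigma$ from $2^{-(k+J)}\mathbb Z$. For a dyadic cube $R=\prod_i[a_i,b_i]$ of level at most $k+J$, the function
$$\chi_R(x)=\Big(1-\sigma^{-1}\sum_i\big((a_i-x_i)_++(x_i-b_i)_+\big)\Big)_+$$
equals the indicator of $R$ at good points.

Let $x\in\Omega$ be good, and let $R_j$ be the cube of level $j$ that contains it. For $j\le k$, we obtain $c_{R_j}$ and $x_{R_j}$ as the sums $\sum_Rc_R\chi_R(x)$ and $\sum_Rx_R\chi_R(x)$ over the cubes of level $j$.

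Let $\mathcal D$ be the family of dyadic subcubes of $[0,2^{-k}]^d$ of levels $k+1,\dots,k+J$. For each cube $Q$ of level $k$, list the entries of $c_{x_Q+D}$, $D\in\mathcal D$, in a fixed order. Add a fixed integer to make them non-negative, and write each in binary with a fixed number of digits. This gives $m=O(2^{Jd})$ bits $b_1,\dots,b_m$. Store them in $\theta_Q=\sum_ib_i4^{1-i}$. The recursion
$$\theta_1=\sum_Q\theta_Q\chi_Q(x),\qquad b_i=(2\theta_i-1)_+-(2\theta_i-2)_+,\qquad\theta_{i+1}=4(\theta_i-b_i)$$
recovers the bits of $Q=R_k$. Indeed, $\theta_i\in[0,1/3]$ if the next bit is zero, and $\theta_i\in[1,4/3]$ otherwise.

The point $\bar x=x-x_{R_k}$ is also good. For $k<j\le k+J$, summing over the $D\in\mathcal D$ of level $j$ gives
$$c_{R_j}=\sum_Dc_{x_{R_k}+D}\,\chi_D(\bar x),\qquad x_{R_j}=x_{R_k}+\sum_Dx_D\,\chi_D(\bar x).$$
The first sum needs only products of a bit and an indicator, which are given by $b\chi=(b+\chi-1)_+$.

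All these operations are linear combinations and positive parts, so part 1 of Lemma A.2 applies. Their total size is $O(2^{kd}+m)=O(2^{kd})$. Each round of the recursion multiplies the mass by at most $20$. The remaining operations form a bounded number of layers, each of which multiplies it by $e^{O(k)}$. Thus the functions that return $c_{R_j}$ and $y_{R_j}(x)$ at good points are cached with mass $20^me^{O(k)}$.

*Step 3: Evaluation.* Apply Lemma A.3 to $\Pi$, as a polynomial in $(c,y)$, with width $\lceil2^{k/2}\rceil$ and $\kappa=4s$. Its error is $O(2^{-2ks})$. Use one copy for each of the $k+J+1$ levels, which adds size $O(k2^{k/2})=O(2^{kd})$. Summing as in (8), we obtain a function $F$ that is within $O(2^{-(k+J)s})$ of $f$ at all good points. It is cached with mass $\exp(O(k+2^{Jd}))$.

*Step 4: The remaining points.* For $x\in\Omega$, put $x^{(i)}=(1-4d\sigma)x+2i\sigma\mathbf 1\in\Omega$ for $i=0,\dots,2d$. In each coordinate, two of these points differ by at least $2\sigma$ and at most $4d\sigma$. Since $(4d+2)\sigma\le2^{-(k+J)}$, each coordinate prevents at most one of the points from being good. Hence at least $d+1$ of them are good.

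Also $|f(x^{(i)})-f(x)|=O(\sigma)$. The median of the $2d+1$ values $F(x^{(i)})$ is therefore within $O(2^{-(k+J)s})$ of $f(x)$. It is computed by $O(1)$ pairwise maxima and minima, each of which uses one positive part. Size and mass grow by a constant factor, and Lemma A.1 completes the proof. ∎

*Proof of Theorem 3.5.* The lower bound is Theorem 3.2. For the upper bound, we may assume that $W$ exceeds a constant.

Let $s\ge2$, and let $C_2$ be a large constant. Theorem 3.4 gives the statement on bounded depth. It also gives the full upper bound when $\log\Gamma\le C_2\log W$.

Otherwise, let $C\geq1$ bound the implied constants for size and gain in Lemma A.6. Choose the largest $k$ with $C2^{kd}\le W$, and then the largest $J\le k$ with $C2^{Jd}\le\frac12\log\Gamma$. For large $C_2$, we have $J\ge0$ and $Ck\le\frac12\log\Gamma$. The network of Lemma A.6 then has size at most $W$ and gain at most $\Gamma$. Since $2^{(k+J)d}\asymp W\Lambda$, it has the required error.

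Now let $s<2$. Extend $f$ to $\mathbb R^d$ with Hölder norm $O(1)$ (Stein, 1970, Chapter VI). Convolve it with a smooth, even, compactly supported probability kernel at scale $h\in(0,1]$. The standard mollification estimates give a function $f_h$ with
$$\|f-f_h\|_\infty\lesssim h^s,\qquad f_h/(C_3h^{s-2})\in\mathcal H^2,$$
for a constant $C_3\geq1$. Let $\Gamma_2$ be the constant $\Gamma_0$ for smoothness two, and set
$$\Gamma_0=C_3\Gamma_2,\qquad h=\max\big\{(W\Lambda)^{-1/d},(\Gamma/\Gamma_0)^{-1/(2-s)}\big\},\qquad\Gamma'=\Gamma h^{2-s}/C_3.$$
Then $h\le1$ and $\Gamma'\ge\Gamma_2$. Since $h\ge W^{-2}$, we also have $\Gamma\le C_3W^4\Gamma'$, and hence $\log(W\Gamma)\lesssim\log(W\Gamma')$.

Approximate $f_h/(C_3h^{s-2})$ with gain $\Gamma'$, and multiply the decoder by $C_3h^{s-2}$. The resulting network has gain at most $\Gamma$, and its error for $f$ is
$$O\big(h^s+h^{s-2}(W\Lambda)^{-2/d}\big)=O(h^s)=O\big((W\Lambda)^{-s/d}+\rho_s(\Gamma)\big).$$
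The same argument with $\log W$ in place of $\Lambda$ uses only Theorem 3.4, and so gives depth $O(1)$. ∎

### A.5 Proofs for the applications

*Proof of Theorem 4.1.* We start with the lower bound. The zero network shows that $\mathcal J_s(W,\delta)\le1$. Let $\mathcal J_s(W,\delta)<\varepsilon\le2$. By Proposition 2.1, a network with $\delta$-error at most $\varepsilon$ has gain at most $\varepsilon/\delta$. Hence
$$\mathcal E_s\big(W,\max\{1,\varepsilon/\delta\}\big)\le\varepsilon.$$
As $\max\{1,\varepsilon/\delta\}\le2/\delta$, Theorem 3.2 yields the first term of the claimed bound.

For $s<2$, the same theorem gives $\varepsilon\gtrsim\max\{1,\varepsilon/\delta\}^{-s/(2-s)}$, which implies $\varepsilon\gtrsim\delta^{s/2}$. For $s\ge2$, take $f(x)=x_1$. Its approximation is $(\varepsilon/\delta)$-Lipschitz, so $1\le2\varepsilon+\varepsilon/\delta$ and $\varepsilon\ge\delta/3$.

For the upper bound, let $C_4$ be a large constant. Suppose first that $\delta\ge W^{-C_4}$, so that $\log(W/\delta)\asymp\log W$. Use the bounded-depth networks of Theorem 3.5 with $\Gamma=\Gamma_0\delta^{-(2-s)_+/2}$. Jitter adds $O(\Gamma\delta)$ to the error, and both $\Gamma\delta$ and $\rho_s(\Gamma)$ are $O(\delta^{\min\{1,s/2\}})$.

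If $\delta<W^{-C_4}$, use Theorem 3.5 with $\Gamma=\Gamma_0\delta^{-1/2}$, so that $\log(W\Gamma)\asymp\log(W/\delta)$. The depth is at most $W$, so jitter adds $O(W\sqrt\delta)$. Also $\rho_s(\Gamma)\le\delta^{s/4}$. For large $C_4$, both terms are $O(W^{-2s/d})$ and are absorbed by the first term of the claimed bound. ∎

*Proof of Theorem 4.3.* We use the following consequence of Schmidt-Hieber (2020, Lemma 4). Suppose that $f$ and all members of a class $\mathcal F$ are bounded by two, and that $\mathcal F$ has a $1/N$-net of cardinality $\mathcal N$ in the supremum norm. Then an estimator that minimizes the mean squared residual over $\mathcal F$ up to $1/N$ satisfies
$$\mathbb E\big(\hat f(X)-f(X)\big)^2\lesssim\inf_{g\in\mathcal F}\|f-g\|_\infty^2+\frac{1+\log\mathcal N}{N}.$$

For our parameters, $W\log W\asymp N^{d/(2s+d)}$ and $\rho_s(\Gamma)\le N^{-s/(2s+d)}$. By Theorem 3.5, the first term is $O(N^{-2s/(2s+d)})$. The constraint $\|g\|_\infty\le2$ does not affect this, since it holds for every approximation that is at least as good as the zero function. By Proposition 3.1, $\log\mathcal N\lesssim W\log N\lesssim N^{d/(2s+d)}$, so the second term has the same order.

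For $s<2$ and uniform design, the $L^1$ statement of Theorem 3.2 shows that any estimator with gain at most $\Gamma_N$ has worst-case risk $\gtrsim\Gamma_N^{-2s/(2-s)}$. This is $O(N^{-2s/(2s+d)})$ only if $\Gamma_N\gtrsim N^{(2-s)/(2s+d)}$. ∎
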